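\documentclass[draftcls,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rk}{\mathbb{R}^k_{\ge 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\SG}{\mathcal{S}(\mathbf{G})}
\newcommand{\vk}[1]{\mathbf{#1}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\begin{document}

\title{A Short Derivation of the Service Rate Regions of the Two Standard Encodings of Binary First Order Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region of a coded storage system consists of the demand vectors that its servers can handle together. For binary first order Reed-Muller codes of dimension $k$ on servers of unit capacity, Kazemi, Kurz, and Soljanin described this region for the standard non-systematic generator matrix and every $k\ge2$, and for the systematic one when $k\le4$. For the systematic matrix with $k\ge5$ they gave an outer bound. We give a short proof of these results. It rests on one formula that converts leftover server capacity into service for a single file. The formula replaces separate constructions for four families of vertices. It also reaches four vertices that are missing from the original list for the systematic code with $k=4$. By a separate argument, we show that the outer bound for $k\ge5$ is the exact region.
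\end{abstract}

\section{Introduction}

A storage system that uses an erasure code can deliver a file from several different groups of servers. Since the groups overlap and each server has limited capacity, requests for different files compete with each other. The service rate region records which combinations of request rates can be sustained~\cite{allerton,survey}.

Determining this region takes two steps. The converse finds inequalities that every servable demand obeys. The achievability part distributes the requests of any demand that obeys them. For the binary first order Reed-Muller codes, the converse comes from two short counting arguments, and most of the work in~\cite{KKS} lies in achievability. This paper simplifies that part.

\subsection{Previous and Related Work}

The results that we reprove are Theorems 2 and 3 of Kazemi, Kurz, and Soljanin~\cite{KKS}. Their converse combines a hyperplane bound with a bound on the total capacity used. We keep both ideas and include their proofs. A capacity bound for general systematic codes is given in~\cite{polytope}. For achievability, \cite{KKS} lists vertices of the outer bound and builds an allocation for each type of vertex, using counts of suitable recovery sets or explicit partitions of the servers.

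One line of later work studies the recovery sets of non-systematic Reed-Muller codes. Ly, Soljanin, and Lalitha~\cite{LSL} find the largest rate of a single file for general orders. Yu, Sun, and Zhang~\cite{YSZ} determine the two-file projections of the region, again vertex by vertex. Choudhary and Bhaintwal~\cite{plotkin} revisit the first order case by following recovery sets through the Plotkin construction.

Closest to our method is the work that uses combinatorial designs. Ly and Soljanin~\cite{designs} attain the largest rate of one file by giving equal rates to the blocks of a design. Yadav, Choudhary, and Bhaintwal~\cite{YCB} extend this to several files and obtain the largest total rate of two files for systematic first order Reed-Muller codes. We let the rate of a block depend on the capacity that other files have left on it. The computation behind our formula is the classical identity for the Gram matrix of a block design, familiar from Bose's proof of Fisher's inequality~\cite{bose}. Using systematic servers first is an idea from the water-filling allocations in~\cite{survey}.

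\subsection{Main Contributions}

We work with unit server capacities and the two generator matrices of~\cite{KKS}. Theorems~\ref{thm:nonsys} and~\ref{thm:sys} below give the regions and the outer bound stated there. For $k\ge4$, the exact regions in both theorems come from the same rule: serve all files but one from their smallest recovery sets, and hand all remaining capacity to the last file by formula~\eqref{eq:w}. The hyperplane bound makes the resulting rates non-negative. This rule serves an entire facet at once, without reference to its vertices, and only a few immediate allocations are needed besides.

The proof also closes a gap. For the systematic code with $k=4$, the inequalities in~\cite[Theorem 3]{KKS} are correct, but the accompanying list of vertices omits $(\frac83,\frac23,\frac23,\frac23)$ and its permutations, and the achievability proof does not reach them. Corollary~\ref{cor:vertices} gives the complete list. (For $k=2$, the list omits the two unit vectors.)

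Finally, Theorem~\ref{thm:large} shows that the outer bound for the systematic code is exact for all $k\ge5$. To our knowledge this is new. It is not used in the other proofs.
\textit{The lemmas and the corollary are proved in the Appendix.}

\section{Problem Statement}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, and $\#X$ for the size of a set $X$. The zero, all-one, and unit vectors of length $k$ are $\vk0$, $\vk1$, and $\vk e_i$. They are binary when they name servers and real when they name demands. For $I\subseteq[k]$ and $\vk x\in\F_2^k$, let $\psi_I(\vk x)=\sum_{i\in I}x_i\in\F_2$. For a real function $r$ and a finite set $T$, let $r(T)=\sum_{\vk x\in T}r(\vk x)$.

\subsection{Service Rate of Codes}

Files $f_1,\dots,f_k$ are encoded by a matrix $\vk G\in\F_2^{k\times n}$ with distinct columns. We identify the $n$ servers with the set $\A$ of columns. A \emph{recovery set} for $f_i$ is a subset of $\A$ with sum $\vk e_i$. An \emph{allocation} gives a non-negative rate to each recovery set. The \emph{load} of a server is the total rate of the sets containing it.

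A demand $\bl\in\Rk$ is \emph{servable} if some allocation gives total rate $\lambda_i$ to the recovery sets for $f_i$, for every $i$, and puts load at most $1$ on every server. The servable demands form the \emph{service rate region} $\SG$. It is convex, because allocations can be averaged. Allowing only linearly independent recovery sets, as in~\cite{KKS}, gives the same region, since every recovery set contains an independent one for the same file.

\subsection{First Order Reed-Muller Codes}\label{sec:rm}

Let $k\ge2$, and put
\[
 n=2^{k-1},\qquad \rho=\tfrac n2-1,\qquad \vk v_i=\tfrac n2\,\vk e_i .
\]
Both generator matrices of $\mathrm{RM}_2(1,k-1)$ considered in~\cite{KKS} have a column set of the form
\[
 \A=\{\vk x\in\F_2^k:\psi_O(\vk x)=1\}.
\]
The \emph{non-systematic} matrix has $O=\{k\}$, and the \emph{systematic} matrix has $O=[k]$. We use the following recovery sets.

If $i\notin O$, the $n/2$ \emph{pairs} $\{\vk x,\vk x+\vk e_i\}$ are recovery sets for $f_i$ and partition $\A$.

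If $i\in O$, then $\{\vk e_i\}$ is a recovery set for $f_i$. We call its recovery sets of size three \emph{$i$-triples}. None of them contains $\vk e_i$. Any two distinct servers $\vk x,\vk y\ne\vk e_i$ lie in exactly one $i$-triple, namely $\{\vk x,\vk y,\vk x+\vk y+\vk e_i\}$. Hence each server other than $\vk e_i$ lies in $(n-2)/2=\rho$ of them.

In particular,
\begin{equation}\label{eq:easy}
 \vk v_i\in\SG\qquad\text{if } i\notin O\text{ or }k\le3 .
\end{equation}
For $i\notin O$, give rate $1$ to every pair. For $i\in O$, give rate $1$ to $\{\vk e_i\}$ and, when $k=3$, to the only $i$-triple.

\section{Two Bounds and One Allocation Formula}

The first lemma collects the hyperplane and capacity bounds of~\cite{KKS}.

\begin{lemma}\label{lem:bounds}
Every $\bl\in\SG$ satisfies
\begin{gather}
 \sum_{i\in I}\lambda_i\le\frac n2\qquad\text{for all } I\subseteq[k]\text{ with }I\ne O,\label{eq:hyp}\\
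 \sum_{i\notin O}2\lambda_i+\sum_{i\in O}\max\{\lambda_i,\,3\lambda_i-2\}\le n.\label{eq:cap}
\end{gather}
\end{lemma}

The second lemma produces prescribed loads from the triples of one file.

\begin{lemma}\label{lem:fill}
Let $k\ge4$ and $i\in O$. Let $r$ be a real function on $\A\setminus\{\vk e_i\}$ whose values add up to $3\tau$, and suppose that $r(T)\ge3\tau/\rho$ for every $i$-triple $T$. Then the rates
\begin{equation}\label{eq:w}
 w(T)=\frac{r(T)-3\tau/\rho}{\rho-1}
\end{equation}
on the $i$-triples are non-negative, add up to $\tau$, and put load exactly $r(\vk x)$ on each server $\vk x\ne\vk e_i$.
\end{lemma}

We apply Lemma~\ref{lem:fill} to the \emph{leftover} of a partial allocation, that is, $r(\vk x)=1-(\text{load of }\vk x)$. Adding the rates~\eqref{eq:w} then brings every server other than $\vk e_i$ to load exactly $1$. There is no need to check beforehand that $r\ge0$, since this follows from the lemma.

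\section{Service Rate Region of Reed-Muller Codes}

\subsection{Non-Systematic First Order Reed-Muller Codes}

\begin{theorem}\label{thm:nonsys}
For $k\ge2$ and the non-systematic matrix $\vk G$,
\[
 \SG=\Bigl\{\bl\in\Rk:\ \sum_{i=1}^k\lambda_i\le\frac n2,\quad 2\sum_{i=1}^{k-1}\lambda_i+3\lambda_k\le n+2\Bigr\}.
\]
For $k\le3$ the second inequality is redundant, and the region is $\conv(\vk0,\vk v_1,\dots,\vk v_k)$. For $k\ge4$ it is $\conv(\vk0,\vk v_1,\dots,\vk v_{k-1},\vk u,\vk w_1,\dots,\vk w_{k-1})$, where $\vk u=\frac{n+2}3\vk e_k$ and $\vk w_j=(\frac n2-2)\vk e_j+2\vk e_k$.
\end{theorem}

\begin{proof}
\underline{Converse}: Use~\eqref{eq:hyp} with $I=[k]$, and~\eqref{eq:cap}.

\underline{Achievability}: The first inequality defines the simplex $\conv(\vk0,\vk v_1,\dots,\vk v_k)$, so \eqref{eq:easy} settles $k\le3$. For $k\ge4$, the second inequality cuts off only the vertex $\vk v_k$, and its boundary crosses the edges at $\vk v_k$ in $\vk u$ and the $\vk w_j$. This gives the stated convex hull. By~\eqref{eq:easy}, it remains to serve the new facet. With $\sigma=\sum_{i<k}\lambda_i$, its points satisfy
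\[
 \sigma+\lambda_k\le\rho+1,\qquad 2\sigma+3\lambda_k=n+2 .
\]
Give rate $1$ to $\{\vk e_k\}$. For each $i<k$, give rate $\lambda_i/\rho$ to each of the $\rho$ pairs for $f_i$ that miss $\vk e_k$. The leftover $r$ adds up to $n-1-2\sigma=3(\lambda_k-1)$. Each server other than $\vk e_k$ has load at most $\sigma/\rho$, so every $k$-triple $T$ has
\[
 r(T)\ge\frac{3(\rho-\sigma)}{\rho}\ge\frac{3(\lambda_k-1)}\rho .
\]
Lemma~\ref{lem:fill} now supplies the missing rate $\tau=\lambda_k-1$ for $f_k$.
\end{proof}

\subsection{Systematic First Order Reed-Muller Codes}

\begin{theorem}\label{thm:sys}
Let $k\ge2$, let $\vk G$ be the systematic matrix, and put
\[
 \Q=\Bigl\{\bl\in\Rk:\ \sum_{i\ne j}\lambda_i\le\frac n2\ \text{ for all }j\in[k]\Bigr\}.
\]
If $k\le3$, then $\SG=\Q=\conv(\vk0,\vk v_1,\dots,\vk v_k,\vk1)$. If $k=4$, then
\begin{equation}\label{eq:four}
 \SG=\Bigl\{\bl\in\Q:\ 2\lambda_i+\sum_{j=1}^4\lambda_j\le10\ \text{ for all }i\in[4]\Bigr\}.
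\end{equation}
If $k\ge5$, then every $\bl\in\SG$ satisfies
\begin{equation}\label{eq:outer}
 \sum_{i\notin J}\lambda_i+\sum_{i\in J}(3\lambda_i-2)\le n\qquad\text{for all }J\subseteq[k].
\end{equation}
\end{theorem}

\begin{proof}
\underline{Converse}: For every $k$, \eqref{eq:hyp} gives $\SG\subseteq\Q$ and \eqref{eq:cap} gives~\eqref{eq:outer}. The inequalities in~\eqref{eq:four} are the cases $J=\{i\}$.

\underline{Achievability}: Let $\vk c=\frac n{2(k-1)}\vk1$. A point $\bl\in\Q$ with smallest coordinate $\lambda_j$ can be written as
\[
 \bl=\tfrac2n(k-1)\lambda_j\,\vk c+\sum_{i\ne j}\tfrac2n(\lambda_i-\lambda_j)\,\vk v_i .
\]
The coefficients are non-negative with sum $\frac2n\sum_{i\ne j}\lambda_i\le1$. Hence $\Q=\conv(\vk0,\vk v_1,\dots,\vk v_k,\vk c)$. For $k\le3$ we have $\vk c=\vk1$, which the sets $\{\vk e_i\}$ serve, and \eqref{eq:easy} finishes this case.

Let $k=4$, so that $\rho=3$. A vertex of the polytope in~\eqref{eq:four} either makes one of the four added inequalities tight or is a vertex of $\Q$. In the latter case it is $\vk0$ or $\vk c=\frac43\vk1$, as the $\vk v_i$ are cut off. To serve $\vk c$, give each $f_i$ rate $1$ on $\{\vk e_i\}$ and rate $\frac13$ on $\{\vk1+\vk e_j:j\ne i\}$.

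By symmetry, it remains to serve every $\bl\in\Q$ with $3\lambda_1+\lambda_2+\lambda_3+\lambda_4=10$. Give rate $1$ to $\{\vk e_1\}$ and rate $\lambda_i$ to $\{\vk e_i\}$ for $i>1$. The leftover $r$ adds up to $7-\lambda_2-\lambda_3-\lambda_4=3(\lambda_1-1)$. Since $\vk e_2+\vk e_3+\vk e_4\ne\vk e_1$, each $1$-triple $T$ misses some $\vk e_j$ with $j>1$, and so
\[
 r(T)\ge3-\sum_{i\ne1,j}\lambda_i\ge\lambda_1-1 .
\]
Lemma~\ref{lem:fill} now supplies the missing rate $\tau=\lambda_1-1$ for $f_1$.
\end{proof}

\begin{corollary}\label{cor:vertices}
For $k=4$ and the systematic matrix, $\SG$ is the convex hull of $\vk0$, $\frac43\vk1$, and the points
\[
 \tfrac{10}3\vk e_i,\qquad 3\vk e_i+\vk e_j,\qquad \vk z_i=2\vk e_i+\tfrac23\vk1\qquad(i,j\in[4],\ i\ne j).
\]
None of the points $\vk z_i$ can be left out.
\end{corollary}

\begin{example}
For $\vk z_1=(\frac83,\frac23,\frac23,\frac23)$, the proof above gives rate $1$ to $\{\vk e_1\}$ and rate $\frac23$ to each other $\{\vk e_j\}$. Formula~\eqref{eq:w} adds rate $\frac23$ on $\{\vk1+\vk e_2,\vk1+\vk e_3,\vk1+\vk e_4\}$ and rate $\frac13$ on $\{\vk e_j,\vk1+\vk e_j,\vk1+\vk e_1\}$ for $j=2,3,4$. All eight servers then have load $1$.
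\end{example}

\section{Tightness of the Systematic Outer Bound}

We now go beyond the results of~\cite{KKS}. When $k\ge5$, the triples of one file can avoid any chosen systematic servers and still fill all the others.

\begin{lemma}\label{lem:holes}
Let $k\ge5$, let $\vk G$ be the systematic matrix, let $i\in[k]$, and let $U\subseteq\{\vk e_j:j\ne i\}$. Some non-negative rates on the $i$-triples put load $0$ on $U\cup\{\vk e_i\}$ and load $1$ on every other server.
\end{lemma}

\begin{theorem}\label{thm:large}
For $k\ge5$ and the systematic matrix $\vk G$, the region $\SG$ consists of all $\bl\in\Rk$ that satisfy~\eqref{eq:outer}.
\end{theorem}

\begin{proof}
\underline{Converse}: This is part of Theorem~\ref{thm:sys}.

\underline{Achievability}: Give rate $\min\{\lambda_j,1\}$ to each $\{\vk e_j\}$. Let $r$ be the leftover and $R=r(\A)\ge n-k>0$. For $J=\{i:\lambda_i>1\}$, inequality~\eqref{eq:outer} reads $3\sum_{i\in J}(\lambda_i-1)\le R$.

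Fix $i\in J$. The function $r$ is $0$ at $\vk e_i$, lies in $[0,1]$ at the other unit vectors, and is $1$ elsewhere. It is therefore a convex combination of the load functions in Lemma~\ref{lem:holes}. So some rates on the $i$-triples produce the load $r$, and these rates add up to $R/3$. Multiplied by $3(\lambda_i-1)/R$, they supply the missing rate $\lambda_i-1$ for $f_i$. The multipliers for $i\in J$ add up to at most $1$, so the total added load is at most $r$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{allerton}
M.~Akta\c{s}, S.~E. Anderson, A.~Johnston, G.~Joshi, S.~Kadhe, G.~L. Matthews, C.~Mayer, and E.~Soljanin, ``On the service capacity region of accessing erasure coded content,'' in \emph{Proc. 55th Allerton Conf.}, 2017, pp. 17--24.

\bibitem{survey}
M.~Akta\c{s}, G.~Joshi, S.~Kadhe, F.~Kazemi, and E.~Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, pp. 7940--7963, 2021.

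\bibitem{KKS}
F.~Kazemi, S.~Kurz, and E.~Soljanin, ``A geometric view of the service rates of codes problem and its application to the service rate of the first order Reed-Muller codes,'' in \emph{Proc. IEEE ISIT}, 2020, pp. 66--71. Our comments refer to the January 2020 text of arXiv:2001.09121.

\bibitem{polytope}
G.~N. Alfarano, A.~B. K{\i}l{\i}\c{c}, A.~Ravagnani, and E.~Soljanin, ``The service rate region polytope,'' arXiv:2303.04021, 2023.

\bibitem{LSL}
H.~Ly, E.~Soljanin, and V.~Lalitha, ``On the service rate region of Reed-Muller codes,'' arXiv:2501.13105, 2025.

\bibitem{YSZ}
C.~Yu, L.~Sun, and Y.~Zhang, ``New results towards the characterization of service rate region of Reed-Muller codes,'' arXiv:2608.00810, 2026.

\bibitem{plotkin}
P.~Choudhary and M.~Bhaintwal, ``Recovery set structures and service rates of codes obtained by the Plotkin-type construction,'' arXiv:2610.01900, 2026.

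\bibitem{designs}
H.~Ly and E.~Soljanin, ``Maximal achievable service rates of codes and connections to combinatorial designs,'' arXiv:2506.16983, 2025.

\bibitem{YCB}
M.~Yadav, P.~Choudhary, and M.~Bhaintwal, ``Bounds on the service rates of linear codes and their connections to combinatorial designs,'' arXiv:2610.26683, 2026.

\bibitem{bose}
R.~C. Bose, ``A note on Fisher's inequality for balanced incomplete block designs,'' \emph{Ann. Math. Statist.}, vol.~20, no.~4, pp. 619--620, 1949.

\end{thebibliography}

\appendix[Proofs of the Lemmas and the Corollary]

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
For~\eqref{eq:hyp}, we may assume $I\ne\emptyset$. Then $\psi_I$ and $\psi_O$ are distinct non-zero linear forms over $\F_2$, so exactly $n/2$ servers have $\psi_I=1$. For $i\in I$ we have $\psi_I(\vk e_i)=1$, so every recovery set for $f_i$ contains one of these servers. Their total load is thus at least $\sum_{i\in I}\lambda_i$ and at most $n/2$.

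For~\eqref{eq:cap}, applying $\psi_O$ shows that a recovery set for $f_i$ has odd size exactly when $i\in O$. So a file with $i\notin O$ causes total load at least $2\lambda_i$. A file with $i\in O$ that takes rate $a\le\min\{\lambda_i,1\}$ from $\{\vk e_i\}$ causes total load at least $a+3(\lambda_i-a)\ge\max\{\lambda_i,3\lambda_i-2\}$. All loads together are at most $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
The rates are non-negative by hypothesis, as $\rho\ge3$. The $\rho$ triples through $\vk x$ cover every server other than $\vk x$ and $\vk e_i$ exactly once. Hence
\[
 \sum_{T\ni\vk x}w(T)=\frac{\rho\,r(\vk x)+\bigl(3\tau-r(\vk x)\bigr)-3\tau}{\rho-1}=r(\vk x).
\]
Summing over $\vk x$ gives $3\sum_Tw(T)=3\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vertices}]
Let $\ell_i(\bl)=2\lambda_i+\sum_j\lambda_j$. By the proof of Theorem~\ref{thm:sys}, every vertex of $\SG$ other than $\vk0$ and $\vk c$ lies in some section $\Q\cap\{\ell_i=10\}$. The form $\ell_i$ equals $12$ at $\vk v_i$, and equals $0,4,8$ at $\vk0$, $\vk v_j$ $(j\ne i)$, $\vk c$. So the section is the convex hull of its intersections with the segments from $\vk v_i$ to these points. The intersections are $\frac{10}3\vk e_i$, $3\vk e_i+\vk e_j$, and $\vk z_i$. In each of them the $i$th coordinate is largest, so all four forms are at most $10$ there, and they lie in $\SG$. Finally, $\lambda_i+\sum_j\lambda_j$ equals $\frac{22}3$ at $\vk z_i$ and is at most $7$ at every other listed point.
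\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holes}]
Relabel each server $\vk x$ as $\vk x+\vk e_i$. The servers become a vector space, the $i$-triples become its sets $\{\vk x,\vk y,\vk x+\vk y\}$ of three non-zero vectors, and $U$ becomes a linearly independent set of size $h\le k-1$. Since $k\ge5$, we have $\rho=2^{k-2}-1>h+1$.

Call a server \emph{free} if it lies outside $U\cup\{\vk0\}$, and a triple \emph{free} if all its servers are. Let $D$ be the set of sums of two distinct elements of $U$. By independence, these sums are distinct and free. Each element of $U$ lies in exactly one of the $\rho$ triples through a free server $\vk x$, and two elements lie in the same one exactly when their sum is $\vk x$. So $\vk x$ lies in $\rho-h+1$ free triples if $\vk x\in D$, and in $\rho-h$ otherwise.

If $h\le1$, then $D$ is empty, and rate $1/(\rho-h)$ on every free triple works. Otherwise we choose a family $\mathcal F$ of free triples and an integer $d\ge1$ as follows.
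\begin{itemize}
\item If $h=2$, take the $\rho-1$ free triples through the single point of $D$. Every other free server lies in exactly one of them. Put $d=\rho-2$.
\item If $h\ge3$, take the triples $\{\vk x+\vk y,\vk y+\vk z,\vk x+\vk z\}$ with $\vk x,\vk y,\vk z\in U$ distinct. Each point of $D$ lies in $h-2$ of them, and other servers lie in none. Put $d=h-2$.
\end{itemize}
In both cases, a point of $D$ lies in exactly $d$ more members of $\mathcal F$ than a free server outside $D$. Give rate $1-1/d$ to the members of $\mathcal F$ and rate $1$ to the other free triples. This cancels the excess of $1$ on $D$, so all free servers have the same load, which is at least $\rho-h-1>0$. Dividing all rates by this load proves the lemma.
\end{proof}

\end{document}
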